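# How Many Preferences Replace a Reward Model? Tight Limits for Preference-Guided Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can be steered by a small guide trained on comparisons between completions of a common prefix. PITA (Bobbili et al., 2025) proposes such a guide as a replacement for a reward model. We determine what same-prefix guides can guarantee. Suppose responses have $T$ tokens and each training example ranks $m+1$ rollouts. For $m\ge T$, the best worst-case probability of losing to the base model is $\Theta(T^2/m^2)$. For $1\ll m\ll T$, it is $\tfrac12-e^{-\Theta(T/m)}$, so almost no improvement can be guaranteed. The lower bounds hold for arbitrarily accurate guides and unlimited inference-time search. A single-pass decoder attains the first rate. It also simulates best-of-$N$ sampling from $\Theta(T\sqrt N)$ comparisons per example, which is optimal. Finally, for PITA's own guide under bounded Bradley–Terry rewards, we give an instance where exponentially many labels are necessary, although a reward model needs only a constant number.

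## 1 Introduction

Inference-time alignment leaves a large language model (LLM) unchanged and reweights its next-token probabilities with a small guidance model. When rewards are available, the guide can learn the law of the final reward given each prefix. This law determines the optimal KL-regularized policy (Zhou et al., 2025).

Often only preferences are available. PITA (Bobbili et al., 2025) trains the guide on them directly. For a prefix $s$ and a token $a$, its guide predicts how often a rollout from $sa$ beats the greedy completion of $s$. This works well experimentally. The accompanying regret bound, however, concerns a linear score fitted to whole completions, which is a reward model. It leaves open whether the guide itself contains enough information to align the LLM.

The difficulty is that the standard of comparison moves. A reward means the same thing at every prefix, whereas a same-prefix preference is measured against opponents that change with each token. A decoder has to translate between $T$ different scales.

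In this work, we find the cost of this translation.

- **A tight law (Theorem 1).** With $m$ same-prefix opponents per training example, a constant improvement over the base model can be guaranteed only when $m$ is at least of order $T$. From there on, the optimal losing rate is $\Theta(T^2/m^2)$. Counting wins is as good as recording complete rankings, up to constants.
- **A guarantee without a reward model (Theorem 2).** A single-pass decoder approximately samples any monotone rank tilt of the base model, including best-of-$N$ and the KL-regularized win-rate optimum. It needs polynomially many labels whenever the guide is realizable.
- **An exponential separation (Theorem 3).** Under the Bradley–Terry model, two bounded reward functions can have incompatible optimal policies while their PITA guides differ by $e^{-\Omega(T)}$.

The horizon dependence in Theorem 1 is caused by the moving opponents. It disappears if they are always generated from the prompt (Proposition 1).

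## 2 Related Work

Controlled decoding (Mudgal et al., 2023) guides generation with mean rewards. Zhou et al. (2025) show that this can be suboptimal and learn reward distributions instead. Rohatgi et al. (2025) use backtracking to correct approximate value functions. All three assume values on one common scale. Comparing rollouts from a common state goes back at least to Fürnkranz et al. (2012), and step-level comparisons are used by Lai et al. (2024) and Yu (2026). Nontransitive dice (Steinhaus and Trybuła, 1959) show that such win rates can mislead. We know of no earlier minimax characterization for guides built from them. The win-rate objective and its relation to rank tilts are studied by Azar et al. (2024) and Gui et al. (2024).

Several of our tools are known. One-sided polynomial approximation of a step belongs to the Chebyshev–Markov–Stieltjes theory of moments. The spectrum in Lemma 2 is due to Derriennic (1981). The resolution $1/d$ defined below parallels the rates for learning binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Our lower bound uses a pulse sequence from quantum control (Uhrig, 2007) and the cancellation identity that Yang and Liu (2008) proved for it. We include proofs of these tools.

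## 3 Preliminaries

**LLMs as trees:** Fix a prompt $\varnothing$, a finite vocabulary and a response length $T$. Write $\mu=\pi_{\rm ref}$ for the base model and $r$ for the unknown reward on completions. We consider only prefixes of positive probability under $\mu$. A *rollout from $s$* is a completion drawn from $\mu(\cdot\mid s)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Ranking feedback:** Until Section 5.3, the judge ranks rollouts by $r$, as in PITA's sentiment experiment. Ties are broken by an independent uniform tag attached to each rollout. The *local rank* $U_s$ of a tagged completion is the probability that a fresh rollout from $s$ is ranked above it. Small ranks are good, and $U_s$ is uniform on $[0,1]$ under $\mu(\cdot\mid s)$.

**Same-prefix guides:** We consider two training targets.

- The *count guide* $g(s,a)$ is the law of the number $K$ of opponents, among $m$ independent rollouts from $s$, that beat a rollout from $sa$. Given that rollout, $K\sim\mathrm{Bin}(m,U_s)$.
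- The *ranking guide* gives, for every $s$ and all tokens $a_0,\dots,a_m$, the law of the complete ranking of independent rollouts from $sa_0,\dots,sa_m$. Tokens may repeat.

The ranking guide determines the expectation of every statistic of such a ranking, so it determines the count guide. An estimated guide is *$\xi$-accurate* if every entry is within $\xi$ of the truth in total variation (TV).

**Decoders:** A decoder is any map from $\mu$ and an estimated guide to a distribution $\pi$ over completions. It may read the guide at all prefixes and use unlimited computation. Its *losing rate* is
$$\mathcal L(\pi)=\Pr_{Y\sim\pi,\,Y'\sim\mu}\big(r(Y')>r(Y)\big).$$
Let $\mathcal L^\star_{\rm count}$ be the infimum over decoders of the supremum of $\mathcal L$ over finite vocabularies, base models, rewards and $\xi$-accurate count guides. Define $\mathcal L^\star_{\rm rank}$ in the same way for ranking guides. Then $\mathcal L^\star_{\rm rank}\le\mathcal L^\star_{\rm count}\le\frac12$, since a decoder can return $\mu$.

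**Assumption 1.** We have $T\ge3$ and $0<\xi\le(2m)^{-5}$. The *effective degree* of the guide is
$$d=\min\{m,\sqrt{m\ln(1/\xi)}\}\ \ge 1 .$$

Thus $d=m$ for a sufficiently accurate guide, and $d\ge\sqrt m$ always.

## 4 Quantile Tracking: Decoding from Same-Prefix Preferences

Suppose we want a response among the best $\varepsilon$ fraction under $\mu$. If the best $p$ fraction of rollouts from $s$ qualifies, then so does a fraction $\Pr(U_s\le p\mid sa)$ of the rollouts from $sa$. The count guide does not reveal this probability, but it reveals the expectations of low-degree polynomials of $U_s$. We use a polynomial lying below the indicator.

**Lemma 1.** *Under Assumption 1, for each $p\in[0,1]$ there is $q_p:\{0,\dots,m\}\to\mathbb R$ such that $\ell_p(u)=\mathbb E\,q_p(\mathrm{Bin}(m,u))$ satisfies*
$$\ell_p(u)\le\mathbf 1\{u\le p\},\qquad \int_0^1\ell_p\ge p-C\Big(\frac{\sqrt p}{d}+\frac1{d^2}\Big).$$
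*There is also $\tilde q$ whose corresponding polynomial satisfies $\mathbf 1\{u\le\frac12\}-C/d\le\tilde\ell(u)\le\mathbf 1\{u\le\frac35\}$. The functions $q_p,\tilde q$ are bounded in absolute value by $Q=C\sqrt{m/\xi}$.*

The proof is in Appendix A. Put $\tau=2Q\xi$, so that $\tau\le C\sqrt{m\xi}\le C/d^2$.

### 4.1 Algorithm

**Algorithm 1: Quantile tracking**

1. **Input:** $\mu$, an estimated count guide $\hat g$, and $\varepsilon\in(0,1]$. Set $s\leftarrow\varnothing$ and $p\leftarrow\varepsilon$.
2. **Repeat $T$ times:**
   - For each token $a$, let $p_a$ be $\mathbb E_{K\sim\hat g(s,a)}\,q_p(K)-\tau$, clipped to $[0,1]$.
   - *Greedy mode:* choose $a$ maximizing $p_a$.
   - *Sampling mode:* if $\sum_a\mu(a\mid s)p_a>p$, scale all $p_a$ down until equality holds. Choose $a$ with probability $\mu(a\mid s)p_a/p$. With the remaining probability, stop and output a fresh sample from $\mu$.
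   - Set $s\leftarrow sa$ and $p\leftarrow p_a$.
3. **Output:** $s$.

The decoder carries one number from token to token and requests no comparisons at inference time.

## 5 Theoretical Results on Same-Prefix Guidance

The proofs are in Appendices B–D.

### 5.1 The Minimax Losing Rate

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) We have*
$$c\min\Big\{1,\frac{T^2}{d^2}\Big\}\le\mathcal L^\star_{\rm count}\le C\,\frac{T^2}{d^2},$$
*and the greedy mode of Algorithm 1 achieves the upper bound.*

*(b) We have $\mathcal L^\star_{\rm count}\ge\frac12-Ce^{-cT/d}$. If $d\ge C$, then also $\mathcal L^\star_{\rm count}\le\frac12-ce^{-CT/d}$.*

*(c) However small $\xi>0$ is,*
$$\mathcal L^\star_{\rm rank}\ge\max\Big\{c\min\Big\{1,\frac{T^2}{m^2}\Big\},\ \frac12-Ce^{-cT/m}\Big\}.$$
*Hence, when $\xi\le e^{-m}$, all the bounds in (a) and (b) hold for $\mathcal L^\star_{\rm rank}$ with $d=m$.*

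Part (c) concerns the information in the training target. More data, a larger guidance model, different roll-in policies and backtracking cannot overcome it. Changing the opponents can.

**Proposition 1.** *Let the $m$ opponents in the count guide be rollouts from the prompt, at every prefix. If $\xi\le(2mT)^{-5}$, a single-pass decoder has losing rate at most $C/d^2$.*

### 5.2 Sampling from Regularized Policies

For nonincreasing $h:[0,1]\to[0,1]$ with $Z=\int_0^1h>0$, define
$$\pi_h(y)=\mu(y)\,\mathbb E[h(U_\varnothing)\mid y]/Z .$$

**Theorem 2.** *Under Assumption 1, suppose only that the count guide is accurate on average along base-model trajectories:*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E_\mu\,\mathrm{TV}\big(\hat g(s_t,a_t),g(s_t,a_t)\big)\le\xi .$$
*The sampling mode of Algorithm 1, with a random $\varepsilon$ whose law depends only on $h$, has output law $\pi$ satisfying*
$$\mathrm{TV}(\pi,\pi_h)\le\frac{CT}{d\sqrt Z}.$$
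*Conversely, let $N\ge C$. If some decoder is always within TV distance $\frac14$ of best-of-$N$ when given a $\xi$-accurate ranking guide, then $m\ge cT\sqrt N$.*

The choice $h(u)=(1-u)^{N-1}$ gives best-of-$N$, with $Z=1/N$. So for an accurate guide, $m=\Theta(T\sqrt N)$ is necessary and sufficient.

For $\eta\le1$, the choice $h(u)=e^{-u/\eta}$ has $Z\ge\eta/2$. The policy maximizing win rate minus $\eta\,\mathrm{KL}(\pi\|\mu)$ is proportional to $\mu(y)e^{-\mathbb E[U_\varnothing\mid y]/\eta}$. If no reward value has probability above $\alpha_0$, these weights agree with those of $\pi_h$ up to a factor in $[1,e^{\alpha_0/\eta}]$. The two policies are then within TV distance $\alpha_0/\eta$.

Supervised learning delivers the required accuracy. If $g$ belongs to a finite class $\mathcal F$, maximum likelihood on $n$ independent examples has mean squared TV error at most $C\ln(|\mathcal F|/\delta)/n$, with probability at least $1-\delta$ (see Agarwal et al., 2020). Taking $\xi=(2m)^{-5}$ gives a label count polynomial in $T$, $1/Z$, $\ln(|\mathcal F|/\delta)$ and the inverse target error.

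### 5.3 The Greedy Opponent under Bradley–Terry Feedback

Let $\sigma$ be the logistic function and $y_s^{\rm ref}$ the greedy completion of $s$. The target defined in Section 4.1 of Bobbili et al. (2025) is
$$w_r(s,a)=\mathbb E_{y\sim\mu(\cdot\mid sa)}\,\sigma\big(r(y)-r(y^{\rm ref}_s)\big).$$
A *guide learner* knows $\mu$, chooses pairs $(s,a)$ adaptively, observes independent $\mathrm{Bernoulli}(w_r(s,a))$ labels, and outputs any policy. Its regret is measured by $J_r(\pi)=\mathbb E_\pi r-\eta\,\mathrm{KL}(\pi\|\mu)$.

**Theorem 3.** *Let $R\ge112$, $T\ge3$ and $0<\eta\le R/500$. There are a base model on three tokens and two rewards $r_+,r_-$ with values in $[0,R]$ such that:*

1. *$\|w_{r_+}-w_{r_-}\|_\infty\le R\,(4/5)^T$.*
2. *Every guide learner using at most $(5/4)^T/(2R)$ labels has expected regret at least $R/500$ for one of the two rewards, even if it knows both candidates.*
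3. *For $\delta\le\frac12$, $O(\ln(1/\delta))$ Bradley–Terry comparisons between independent base-model responses identify the reward, and hence the optimal policy, with probability $1-\delta$.*

The reward range stays fixed as $T$ grows, so this is distinct from the familiar $e^{O(R)}$ cost of logistic saturation. Both rewards lie in the linear class assumed by Bobbili et al.: take features $(r_+,r_-,0)$ and parameters $(1,0,-1)$ and $(0,1,-1)$. The information is lost when the guide averages over everything after the next token.

## 6 Conclusion

Same-prefix preferences can replace a reward model, but in the worst case the number of comparisons per example must grow linearly with the response length. Quantile tracking achieves the optimal rate, and keeping the opponents at the prompt removes the dependence on length.

Our lower bounds are worst-case statements and do not conflict with PITA's experiments. They concern guides that see only the common prefix and the next tokens, with rollouts from the base model. They do not cover training that attaches a label to later prefixes of the rollout. Theorems 1 and 2 assume a judge that ranks consistently, and the instances for Theorem 1 use a large alphabet at the first and last positions. We have not optimized constants.

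## Appendix A. Proofs of Base Results

### A.1 The Binomial Operator

Give $[0,1]$ and $\{0,\dots,m\}$ their uniform probability measures. Let $Aq(u)=\mathbb E\,q(\mathrm{Bin}(m,u))$. When $U$ is uniform, so is $K\sim\mathrm{Bin}(m,U)$. The adjoint is therefore $A^*f(k)=\mathbb E[f(U)\mid K=k]$.

**Lemma 2.** *The orthonormal Legendre polynomials $P_j$ on $[0,1]$ satisfy $AA^*P_j=\lambda_jP_j$, where*
$$\lambda_j=\prod_{i=1}^j\frac{m+1-i}{m+1+i}.$$
*The $\lambda_j$ are nonincreasing and vanish for $j>m$. Always $\lambda_j\le e^{-j^2/(2m)}$, and $\lambda_j\ge e^{-3j^2/m}$ for $j\le m/2$.*

*Proof.* The moments of the Beta distribution give $(A^*u^j)(k)=\prod_{i=1}^j\frac{k+i}{m+1+i}$. Applying $A$ gives a polynomial of degree at most $j$ whose $u^j$ coefficient is $\lambda_j$. A self-adjoint operator preserving each space of polynomials of degree at most $j$ is diagonal in the Legendre basis. The bounds follow from $\frac{1-x}{1+x}\le e^{-2x}$ on $[0,1]$ and $\frac{1-x}{1+x}\ge e^{-3x}$ on $[0,\frac12]$. ∎

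### A.2 Proof of Lemma 1

Write $u=\sin^2(\phi/2)$ and $p=\sin^2(\theta/2)$ with $\phi,\theta\in[0,\pi]$. Let $k=1+\lfloor d/6\rfloor$ and
$$D(x)=k^{-2}\Big|\sum_{j=0}^{k-1}e^{-j/k}e^{ijx}\Big|^2 .$$
Summing the geometric series shows that $D(x)$ is within constant factors of $(1+k|x|)^{-2}$ on $[-\pi,\pi]$.

Let $S_p$ be the circular convolution of $\mathbf 1_{[-\theta,\theta]}$ with $D^3/\int D^3$. Then $0\le S_p\le1$ and
$$|S_p(\phi)-\mathbf 1\{\phi\le\theta\}|\le C(1+k|\phi-\theta|)^{-5}.$$
For a large enough constant $C'$, the function $\ell_p=S_p-C'[D(\phi-\theta)^2+D(\phi+\theta)^2]$ satisfies
$$0\le\mathbf 1\{\phi\le\theta\}-\ell_p\le C(1+k|\phi-\theta|)^{-4}.$$
Integrate this against $du=\frac12\sin\phi\,d\phi$, using $\sin\phi\le2\sqrt p+|\phi-\theta|$. This gives the integral bound. For $\tilde\ell$, take $S_{0.55}-C'/d$.

These functions are even trigonometric polynomials of degree at most $3(k-1)\le d/2$. They are thus polynomials in $u$ of degree at most $d/2$, and they are bounded by a constant. For such a polynomial $\ell=\sum c_jP_j$, set $q=\sum c_j\lambda_j^{-1}A^*P_j$. Then $Aq=\ell$. Each eigenvalue used is at least $e^{-3d^2/(4m)}\ge\xi$, so $\|q\|_2^2=\sum c_j^2/\lambda_j\le C/\xi$. Finally, $\|q\|_\infty\le\sqrt{m+1}\,\|q\|_2$. ∎

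### A.3 One Step of Quantile Tracking

An *upper set* $G$ is a set of tagged completions that contains everything ranked above any of its members. Write $v(s)=\Pr_\mu(G\mid s)$. Given $s$, the event $G$ equals $\{U_s\le v(s)\}$ almost surely. Hence $v(sa)=\Pr(U_s\le v(s)\mid sa)$.

Put $z_a=\Pr(U_s\le p\mid sa)$, and let $\mathbb E_a$ average over $\mu(\cdot\mid s)$. Since $U_s$ is uniform,
$$\mathbb E_az_a=p,\qquad \mathbb E_a(z_a-v(sa))_+=(p-v(s))_+,\qquad \mathbb E_a(v(sa)-z_a)_+=(v(s)-p)_+.\tag{1}$$
Let $e_a=2Q\,\mathrm{TV}(\hat g(s,a),g(s,a))$. Lemma 1 and $\tau\le C/d^2$ give
$$p_a\le z_a+(e_a-\tau)_+,\qquad \mathbb E_ap_a\ge p-C\Big(\frac{\sqrt p}d+\frac1{d^2}\Big)-\mathbb E_ae_a.\tag{2}$$
Both inequalities survive the scaling in sampling mode. For a $\xi$-accurate guide we have $e_a\le\tau$, so
$$p_a\le z_a,\qquad\text{and}\qquad p\le v(s)\ \Longrightarrow\ p_a\le v(sa).\tag{3}$$

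### A.4 A Perturbation Whose Sign Rankings Cannot Detect

For an integer $n\ge2$, define $\chi_0(\sin^2(\phi/2))=\operatorname{sgn}\sin(n\phi)$ for $\phi\in[0,\pi]$.

**Lemma 3** (after Yang and Liu, 2008). *Let $0<\beta\le1$. Let $\chi(u)=\pm\chi_0(u/\beta)$ on $[0,\beta]$ and $\chi=0$ on $(\beta,1]$. If $j<n$ and $S\subseteq\{1,\dots,j\}$ has odd size, then*
$$\int_{0<u_1<\dots<u_j<1}\ \prod_{i\in S}\chi(u_i)\,du=0.$$
*In particular, $\chi$ is orthogonal to polynomials of degree at most $n-2$.*

*Proof.* Split the domain according to how many $u_i$ lie below $\beta$. Each piece either vanishes outright or has a rescaled integral of the same form for $\chi_0$ as a factor. So take $\chi=\chi_0$ and change variables to $\phi$.

The Fourier series of $\operatorname{sgn}\sin(n\phi)$ converges in $L^2$ and contains only the terms $\sin(\rho n\phi)$ with $\rho$ odd. By multilinearity, we may replace each factor by one such term. Set $f_i(\phi)=\sin(\rho_in\phi)$ for $i\in S$ and $f_i=1$ otherwise. Define
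$$I_0=1,\qquad I_i(\phi)=\int_0^\phi I_{i-1}(\psi)f_i(\psi)\sin\psi\,d\psi .$$
We claim the following, with integers $l$ and $|b|\le i$.

- If $|S\cap\{1,\dots,i\}|$ is even, $I_i$ is a combination of $\cos((ln+b)\phi)$ with $l$ even.
- If it is odd, $I_i$ is a combination of $\sin((ln+b)\phi)$ with $l$ odd.

This follows by induction from the product-to-sum formulas. In the even case, the integrand consists of sines with $l$ even, which integrate to cosines and a constant. In the odd case, it consists of cosines with $l$ odd. Their frequencies are nonzero because $|b|\le i<n$, so they integrate to sines. Hence $I_j(\pi)=0$.

The last assertion is the case $S=\{j\}$. ∎

## Appendix B. Upper Bounds

### B.1 The Upper Bound in Theorem 1(a)

Let $G=\{U_\varnothing\le\varepsilon\}$, and let $p_t$ be the value of $p$ after $t$ tokens. By (3), $p_t\le v(s_t)$ throughout. By (2), the greedy choice satisfies
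$$p_{t+1}\ge p_t-C_1\big(\sqrt{p_t}/d+1/d^2\big)$$
for an absolute constant $C_1$. Thus $\sqrt{p_{t+1}}\ge\sqrt{p_t}-2C_1/d$ whenever $\sqrt{p_t}\ge1/d$.

Take $\sqrt\varepsilon=(2C_1T+1)/d$. If this exceeds $1$, the bound is trivial. Otherwise $p_T>0$, so the output $y$ belongs to $G$ for some tag. Therefore $\Pr(r(Y')>r(y))\le\varepsilon$. ∎

### B.2 The Upper Bound in Theorem 2

Fix $\varepsilon$ and $G$ as above. The update defines a value $p$ at every prefix. Let $p_t$ be these values along a trajectory $y\sim\mu$. Scaling makes $(p_t)$ a supermartingale, so $\mathbb E\sqrt{p_t}\le\sqrt\varepsilon$. The expected errors $e_a$ sum to at most $T\tau$. By (1) and (2),
$$\mathbb Ep_T\ge\varepsilon-CT\Big(\frac{\sqrt\varepsilon}d+\frac1{d^2}\Big),\qquad\mathbb E(p_T-v(y))_+\le T\tau .$$
The sampling probabilities telescope, so $y$ is output with probability at least $\mu(y)p_T(y)/\varepsilon$. Since $\mu(y\mid G)=\mu(y)v(y)/\varepsilon$, the TV distance to $\mu(\cdot\mid G)$ is at most
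$$1-\frac{\mathbb E\min\{p_T,v(y)\}}\varepsilon\le\frac{CT}\varepsilon\Big(\frac{\sqrt\varepsilon}d+\frac1{d^2}\Big).$$

Write $h(u)=\rho([u,1])$ almost everywhere, for a measure $\rho$ on $(0,1]$ of mass at most $1$. Then $\int\varepsilon\,d\rho=Z$, and $\pi_h$ is the mixture of the laws $\mu(\cdot\mid U_\varnothing\le\varepsilon)$ with weights $\varepsilon\,\rho(d\varepsilon)/Z$. Draw $\varepsilon$ with these weights.

Since $\int\sqrt\varepsilon\,d\rho\le\sqrt Z$, the error is at most $CT\big(1/(d\sqrt Z)+1/(d^2Z)\big)$. The first term dominates if $d\sqrt Z\ge1$. Otherwise the claim is trivial. ∎

### B.3 Proof of Proposition 1

The function $f(s)=\mathbb E[\ell_\varepsilon(U_\varnothing)\mid s]$ is a martingale under $\mu$, and the guide gives it to within $\tau$. Choosing the child with the largest estimate lowers $f$ by at most $2\tau$. The total decrease is at most $CT\sqrt{m\xi}\le C/d^2$.

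Take $\varepsilon=C'/d^2$ with $C'$ large; we may assume $\varepsilon\le1$. Lemma 1 gives $f(y)>0$ at the output. So $U_\varnothing\le\varepsilon$ for some tag of $y$, and the losing rate is at most $\varepsilon$. ∎

### B.4 The Upper Bound in Theorem 1(b)

Divide the horizon into blocks of length $B=\lfloor c_0d\rfloor\ge1$, where $c_0$ is a small constant. The last block may be shorter. Consider a block starting at $s_0$. Let $z$ denote its endpoint, with probabilities taken under $\mu(\cdot\mid s_0)$.

We construct from the guide a function $\bar b$ with $|\bar b|\le1$ and $\mathbb E\bar b(z)=0$ such that, for every upper set, with $V=v(1-v)$,
$$\mathbb E[\bar b(z)v(z)]\ge\frac{V(s_0)}{40}-13\,\mathbb EV(z).\tag{4}$$

**Certified probabilities.** From each non-endpoint $s$ of the block, run the unscaled update along every path, using $\tilde q$ in the first step. By Lemma 1 and (3), this gives numbers
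$$c_s^+(z)\le\Pr(U_s\le\tfrac35\mid z).$$
Also run the ordinary update with the order reversed, that is, with $m-K$ in place of $K$, starting from $p=\frac25$. This gives
$$c_s^-(z)\le\Pr(U_s\ge\tfrac35\mid z).$$
By (2), $\mathbb E[c_s^-(z)\mid s]\ge\frac25-CB/d\ge\frac3{10}$. So the set $D_s$ of endpoints below $s$ with $c^-_s(z)\ge\frac1{10}$ has mass at least $\mu(s)/5$.

**Moving mass.** Call $z$ a *receiver* if $c^+_s(z)\ge\frac1{10}$ for some $s$, and let $s(z)$ be the shallowest such $s$. Move mass $\mu(z)/5$ to each receiver $z$ from $D_{s(z)}$, with no endpoint giving more than its original mass.

This is possible if the nodes $s$ are processed from deepest to shallowest. Indeed, the total demand at $s$ and its descendants is at most $\mu(s)/5$. Write the net change at $z$ as $\mu(z)b(z)$. Then $|b|\le1$ and $\mathbb Eb=0$.

Consider a transfer from $z'$ to $z$, with $s=s(z)$.

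- If $v(s)\le\frac35$, then $v(z')\le\frac9{10}$, so $v(z)-v(z')\ge v(z)-10V(z')$.
- Otherwise $v(z)\ge\frac1{10}$, so $v(z)-v(z')\ge-10V(z)$.

Summing over the transfers,
$$\mathbb E[bv]\ge\tfrac15\,\mathbb E\big[v(z)\mathbf 1\{z\text{ is a receiver},\ v(s(z))\le\tfrac35\}\big]-12\,\mathbb EV(z).\tag{5}$$

**Progress.** Suppose $v(s_0)\le\frac12$. Stop the path at its first node $s'$ in the block with $v(s')>\frac12$, and let $s$ be the parent of $s'$. On paths that do not stop, $v(z)\le2V(z)$. So stopping has probability at least $v(s_0)-2\,\mathbb EV(z)$.

Since $v(s)\le\frac12$, the lower bound on $\tilde\ell$ shows that the value tracked from $s$ is at least $v(s')-C/d$ at $s'$. By (1)–(3), each further step increases the expected shortfall $(v-p)_+$ by at most $C/d$. Thus
$$\mathbb E[(v(z)-c_s^+(z))_+\mid s']\le\tfrac1{10},$$
and so
$$\mathbb E\big[v(z)\mathbf 1\{c_s^+(z)\ge\tfrac1{10}\}\mid s'\big]\ge\tfrac12-\tfrac2{10}=\tfrac3{10}.$$
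For these $z$, the node $s(z)$ precedes $s'$, so $v(s(z))\le\frac12$. Now (5) gives $\mathbb E[bv]\ge v(s_0)/20-13\,\mathbb EV(z)$.

Let $b'$ be the same construction for the reversed order, applied to the complement of the upper set. It makes progress when $v(s_0)\ge\frac12$. By (5), neither construction ever loses more than $12\,\mathbb EV(z)$. Hence $\bar b=(b-b')/2$ satisfies (4).

**Combining blocks.** Let $I=\lceil T/B\rceil$ and $\kappa_i=\frac12\,1040^{\,i-I}$. In block $i$, choose $z$ with probability $\mu(z\mid s_0)(1+\kappa_i\bar b(z))$. For every $G$ of the form $\{r\ge x\}$, backward induction gives
$$\pi(G\mid s_0)\ge v(s_0)+\kappa_iV(s_0)/40 .$$
To see this, note that $V=0$ at completions. In each earlier block, the later blocks contribute at least $\kappa_{i+1}\mathbb EV(z)/80=13\kappa_i\mathbb EV(z)$, which cancels the negative term in (4).

Finally, take $x=r(Y')$ with $Y'\sim\mu$. Then $\mu(G)\ge U_\varnothing(Y')$, and $u+\kappa_1u(1-u)/40$ is increasing on $[0,1]$. Averaging gives $\mathcal L(\pi)\le\frac12-\kappa_1/240$, and $\kappa_1\ge ce^{-CT/d}$. ∎

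## Appendix C. Lower Bounds in Theorems 1 and 2

For ranking guides, set $d=m$ throughout this appendix. Let $n=2\lceil d\rceil+2$ and $\alpha=\pi/(2n)$, so that $1/(4d)\le\alpha\le\pi/8$. We construct one base model and finitely many rewards, indexed by sign vectors $\omega$, that share one $\xi$-accurate guide.

### C.1 A Continuous Model

Let $X$ be uniform on $[0,1]$, with smaller values preferred. We generate a prefix from $X$. At a node $s$, let $F_s$ be the conditional distribution function of $X$, and put $U_s=F_s(X)$. The next token is drawn from a rule depending on $U_s$. Every $F_s$ is continuous, so $U_s$ is uniform given $s$. The token probabilities and both guides at $s$ therefore depend only on the rule used at $s$.

We use two kinds of rules.

- A *visible* rule does not depend on $\omega$.
- A *hidden* rule chooses $a\in\{0,1\}$ with probability $\frac12(1+(-1)^a\omega_s\chi(U_s))$. Here $\chi$ is as in Lemma 3, and $\omega_s=\pm1$ is a separate sign for each such node.

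Under a hidden rule, each token has probability $\frac12$, and $U_s$ has conditional density $1+(-1)^a\omega_s\chi$.

The ranking guide does not depend on $\omega_s$. The probability of a ranking is an ordered integral of a product of $m+1<n$ such densities. On expanding the product, the odd terms vanish by Lemma 3, and the even terms do not involve the sign.

For the count guide, $K$ has density $1\pm A^*\chi$ with respect to the uniform law. By Lemmas 2 and 3, its TV distance from uniform is at most $\frac12\sqrt{\lambda_{n-1}}$. This is zero if $d=m$, and at most $\frac12e^{-d^2/m}=\xi/2$ otherwise.

In both cases, one guide is $\xi/2$-accurate for all $\omega$.

### C.2 A Two-Token Gadget

Fix $\varepsilon<\frac12$. Call outcomes with $X\le\varepsilon$ *good* and the others *bad*. Suppose the good mass at $s$ is $p\in(0,\frac12)$ for every $\omega$.

The function $\chi_0$ changes sign at the points $u_k=\sin^2(k\alpha)$. Induction on $k$, using $u_k-u_{k-1}=\sin\alpha\,\sin((2k-1)\alpha)$, gives
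$$\int_0^{u_k}\chi_0=(-1)^{k-1}\,\tfrac12\tan\alpha\,\sin(2k\alpha).$$
Let $k\le n/2$ be least with $u_k\ge p$. Take $\beta=p/u_k$, and choose the sign of $\chi$ so that
$$\delta:=\int_0^p\chi=p\,\frac{\tan\alpha}{\tan(k\alpha)}\in(0,p].$$

**First token.** Apply the hidden rule. One child has good mass $p+\delta$ and the other has $p-\delta$. The sign $\omega_s$ decides which is which.

**Second token.** In each child, visibly send the local ranks in $(p-\delta,p+\delta]$ to an *exit* node, and all others to a *continuing* node.

An exit is entirely good for one value of $\omega_s$ and entirely bad for the other. For either value, a continuing node has good mass
$$p'=\frac{p-\delta}{1-2\delta}.$$
Repeat the gadget at continuing nodes until $p'=0$. Call the exits and the final continuing nodes *terminal*. Then
$$\text{every terminal node is entirely bad for at least half of the sign vectors.}\tag{6}$$

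**Number of repetitions.** If $p\le\sin^2\alpha$, then $k=1$ and $p'=0$. Otherwise $\sin(k\alpha)\le2\sin((k-1)\alpha)<2\sqrt p$ and $k\alpha\le\pi/4$, so $\delta\ge\alpha\sqrt p/3$. There are two cases.

- If $p\le\frac14$, then $p-p'\ge\delta/2$, so $\sqrt{p'}\le\sqrt p-\alpha/12$.
- If $p>\frac14$, then $\frac12-p'=(\frac12-p)/(1-2\delta)\ge e^{\alpha/3}(\frac12-p)$.

So at most $1+12\sqrt p/\alpha$ repetitions are needed from $p\le\frac14$. At most $Cd\ln(1/\gamma)$ are needed from $p=\frac12-\gamma$ with $\gamma\le\frac14$.

### C.3 Passing to Finite Instances

Pad each terminal node with forced tokens to depth $T-1$. At the resulting node $z$, let the last token be $i=\lceil WU_z\rceil\in\{1,\dots,W\}$, for a large integer $W$. Let $\tilde X$ be the least $x$ with $F_z(x)=i/W$, and give this completion reward $-\tilde X$. The base model does not depend on $\omega$.

We have $\tilde X\ge X$ almost surely. For every fixed $x$ and every prefix $s$ of depth below $T$,
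$$\Pr(X<x\le\tilde X\mid s)\le1/W.\tag{7}$$
This holds at depth $T-1$ by construction, and at smaller depths by averaging.

Consequently, replacing $X$ by $\tilde X$ changes a comparison of two independent rollouts from such prefixes with probability at most $2/W$. Each guide entry before the last position changes by at most $(m+1)^2/W$. At the last position, the $W$ tokens are equally likely and strictly ordered by $i$, so the guide does not depend on $\omega$.

For $W\ge2(m+1)^2/\xi$, one guide is therefore $\xi$-accurate for all the finite instances. A decoder given this guide returns the same policy for all $\omega$. By (7) at the root, a completion with value $\tilde X$ has losing rate at least $\tilde X-1/W$.

### C.4 Completing the Proofs

**The quadratic bound.** Start the gadgets at the root. There is room for $I=\lfloor(T-1)/2\rfloor\ge1$ repetitions. These suffice for
$$\sqrt\varepsilon=\min\Big\{\tfrac12,\ \max\Big\{\sin\alpha,\frac{(I-1)\alpha}{12}\Big\}\Big\}\ge c\min\{1,T/d\}.$$
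By (6), the losing rate averaged over $\omega$ is at least $\varepsilon/2-1/W$. Let $W\to\infty$.

**Best-of-$N$.** In the same instances, good completions have total mass $\varepsilon$ and outrank all others. Best-of-$N$ is good with probability at least $1-e^{-N\varepsilon}$. By (6), for some $\omega$ the decoder's output is good with probability at most $\frac12$. TV distance at most $\frac14$ thus forces $\varepsilon\le(\ln4)/N$. For $N\ge C$, this gives $m\ge cT\sqrt N$.

**The exponential bound.** Let $\gamma=e^{-cT/d}$ with $c$ small. The claim is trivial unless $\gamma\le\frac14$. Put $\varepsilon=\frac12-\gamma$. Begin with a visible rule whose token $j\in\{1,\dots,H\}$ receives
$$X\in\Big(\frac{(j-1)\varepsilon}H,\frac{j\varepsilon}H\Big]\cup\Big(1-\frac{j(1-\varepsilon)}H,\ 1-\frac{(j-1)(1-\varepsilon)}H\Big].$$
Each child has good mass $\varepsilon$. Run the gadgets below each child. The total depth is at most $2+Cd\ln(1/\gamma)\le T$.

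By (6), any completion beginning with $j$ has losing rate, averaged over $\omega$, at least
$$\frac12\cdot\frac{(j-1)\varepsilon}H+\frac12\Big(1-\frac{j(1-\varepsilon)}H\Big)-\frac1W\ \ge\ \frac12-\gamma-\frac1H-\frac1W .$$
Let $H,W\to\infty$. This completes the proofs of Theorems 1 and 2. ∎

## Appendix D. Proof of Theorem 3

We start with a tiny change of rewards near the leaves. Every two tokens, we amplify it by a constant factor without changing any newly added guide entry.

Set $\Lambda=R/4\ge28$, $M=\Lambda/32$ and $\zeta=e^{-\Lambda/2}$. Leaves are padded with forced tokens, where the guide equals $\frac12$. A *family* is a tree with fixed base probabilities, integer leaf levels $\mathrm{lev}(y)$, and rewards
$$r^x(y)=\Lambda\,\mathrm{lev}(y)+e^x(y),\qquad|x|\le M,$$
where $e^0=0$ and $\|e^x-e^{x'}\|_\infty\le2|x-x'|$.

**Lemma 4.** *Fix a family, a level $J$ and a leaf $y^*$. Put $\nu(y)=\mu(y)\exp(-\Lambda|\mathrm{lev}(y)-J|)$, and assume $\sum_{y\ne y^*}\nu(y)\le10\zeta\,\nu(y^*)$. Define $t(x)$ by*
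$$\mathbb E_\mu\,\sigma\big(r^x(y)-J\Lambda-t(x)\big)=\mathbb E_\mu\,\sigma\big(r^0(y)-J\Lambda\big).$$
*Then $t(0)=0$, the function $t$ is $2$-Lipschitz, and $t(x)-e^x(y^*)$ is $\frac15$-Lipschitz.*

*Proof.* The solution exists and is unique by monotonicity. By the mean value theorem, $t(x)-t(x')$ is an average of $e^x(y)-e^{x'}(y)$ with weights proportional to $\mu(y)\sigma'(b_y)$, for intermediate points $b_y$. So $t$ is $2$-Lipschitz, and hence $|b_y-\Lambda(\mathrm{lev}(y)-J)|\le4M$.

We have $\frac14\exp(-|b|)\le\sigma'(b)\le\exp(-|b|)$. The leaves other than $y^*$ therefore have total normalized weight at most
$$40\zeta\exp(8M)=40\exp(-\Lambda/4)<\tfrac1{20}.$$
Their increments differ from that of $y^*$ by at most $4|x-x'|$, which gives the last claim. ∎

**Inductive claim.** For each $k\ge0$ and distinct $j,l\in\{0,1,2\}$, there is a family of depth at most $2k+1$, with levels in $\{0,1,2\}$, such that:

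- It has leaves $y_0,y_1,y_2$ at levels $0,1,2$, each of probability at least $\frac15$. The remaining leaves have total probability at most $\zeta$.
- We have $e^x(y_j)=x$ and $e^x(y_l)=-x$.
- We have $\|w_{r^x}-w_{r^0}\|_\infty\le(5/8)^k|x|$.

Call this a family of *type $(j,l)$ and order $k$*. For $k=0$, give $y_j$ and $y_l$ probability $\frac14$ each. Give the third leaf probability $\frac12$ and no perturbation.

**The amplifier.** Take a family of type $(j,i)$ and order $k$, with parameter $z$. Let $J=j$; when $j=2$, we also allow $J=3$. Form a new node with two children: this family, with probability $\zeta$, and a leaf $h$ at level $J$, with probability $1-\zeta$.

Apply Lemma 4 to the old family with $(J,y_j)$. Its hypothesis holds because the ratio of weights is at most $5(\zeta+\zeta^2)$. Give $h$ the resulting perturbation $t_1(z)$. Since $h$ is the greedy completion of the new node, the guide at that node does not depend on $z$.

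The enlarged tree is again a family. Apply Lemma 4 to it with $(i,y_i)$. Here $\nu(y_i)\ge\zeta/5$, and the other weights sum to at most $2\zeta^2$. Subtract the resulting $t_2(z)$ from every reward in the tree. This changes no guide entry inside it.

The perturbation at $h$ is now $x=t_1(z)-t_2(z)$. Both $t_1(z)-z$ and $t_2(z)+z$ are $\frac15$-Lipschitz, so all difference quotients of $x$ in $z$ are at least $\frac85$. We can therefore use $x\in[-M,M]$ as the parameter, and $z(x)$ is $\frac58$-Lipschitz. The perturbations of the old leaves have Lipschitz constant at most $(2+\frac65)\cdot\frac58=2$ in $x$.

We obtain a family, the *amplifier*, with three properties:

- The perturbation at $h$ is $x$.
- Its guide entries are within $(5/8)^{k+1}|x|$ of those for $x=0$.
- The win rate of its rollouts against a completion of reward $i\Lambda$ does not depend on $x$.

**Inductive step.** Given $j,l$, let $i$ be the third level. Form a root with three children:

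- an unperturbed leaf at level $i$, with probability $\frac12$;
- an amplifier built from type $(j,i)$ with $J=j$ and parameter $x$, with probability $\frac14$;
- an amplifier built from type $(l,i)$ with $J=l$ and parameter $-x$, with probability $\frac14$.

The first child is the greedy completion, so the guide at the root does not depend on $x$. That leaf and the two leaves $h$ serve as $y_i,y_j,y_l$. The other leaves have mass $\zeta/2$. This proves the claim for $k+1$.

**The instance.** Let $k=\lfloor(T-3)/2\rfloor$. Form a root in the same way with $i=0$, but build both amplifiers from type $(2,0)$ and order $k$, with $J=3$. Let $r_\pm$ be the rewards for $x=\pm M$. They lie in $[-2M,3\Lambda+M]$, so a common shift puts them in $[0,R]$. Their guides differ by at most $2M(5/8)^{k+1}\le R(4/5)^T$. This proves part 1.

Before the shift, the two level-$3$ leaves have rewards $3\Lambda\pm M$, in opposite orders under $r_+$ and $r_-$. Each has probability at least $\frac15$, so
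$$\max_\pi J_{r_\pm}(\pi)\ge3\Lambda+M-\eta\ln5 .$$
Every leaf satisfies $r_++r_-\le6\Lambda$. The two regrets of any policy therefore sum to at least $2(M-\eta\ln5)\ge R/125$.

Couple the labels under the two rewards one query at a time. With at most $(5/4)^T/(2R)$ labels, the transcripts agree with probability at least $\frac12$. Regrets are nonnegative, so the two expected regrets sum to at least $R/250$. This proves part 2.

Finally, two independent base-model responses are the two level-$3$ leaves with probability at least $2/25$. The better one then wins with probability $\sigma(2M)>0.85$. A majority vote over these comparisons proves part 3. ∎
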